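# A short proof of two weighting formulas for treatment and testing strategies, with a corrected positivity condition

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Robins, Orellana and Rotnitzky (2008) gave two inverse probability weighting formulas for the expected utility of a treatment and testing regime when tests have no direct effect on health. One covers sequentially randomized testing (their Theorem A.1) and the other nonignorable clinic visits (their Theorem 7.1). We derive both from one elementary lemma, working as they do in discrete time with finitely many treatment options. The proof fixes the counterfactuals and examines only the decisions that the regime requires. Theorem 7.1 is obtained under its published assumptions. Theorem A.1(a) is false as printed: two laws can satisfy its hypotheses, generate the same data and have different expected utilities. Keeping its other hypotheses, we prove its formula under a sequential positivity condition, show that this condition is necessary for the formula when the utility is positive, and find the mean of the formula when the condition fails.

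KEY WORDS: dynamic regime; no direct effect; inverse probability weighting; positivity; visit process

## 1. INTRODUCTION

This paper gives a short derivation of the formulas that allow data collected under one testing schedule to be used to evaluate another. The monitoring of HIV infection provides a guiding example. Consider the following regime:

- Measure the CD4 count every 12 weeks.
- Start therapy the first time a measured count is below 350.

A patient who also had a test in week 5 did not follow this regime. Suppose, however, that a test affects health only through the treatments chosen afterwards. We may then erase the extra result and ask whether the patient's treatments agree with the regime applied to the results that remain.

Robins, Orellana and Rotnitzky [1] introduced this idea and stated two identification theorems based on it. Their Theorem A.1 is the general result for sequentially randomized tests. Their Theorem 7.1, which they call their main result, permits nonignorable visits. Neugebauer *et al.* [2] obtained related results in a nonparametric structural equation model. The weights were applied in [3, 4], and their efficiency was studied by Liu *et al.* [5]. The closest later work on positivity is that of von Kleist *et al.* [6], who treat the acquisition of features for classification under a condition built up in local, regional and global stages.

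In Section 2, we show by example that erasing extra tests can cause bias under the positivity assumption of Theorem A.1. Section 3 sets out the model and a corrected assumption. In Section 4, we prove a lemma on sequential weights and deduce the corrected theorem. Section 5 obtains Theorem 7.1, with no correction, from the same lemma. In Section 6, we compare the argument with its predecessors. Appendix A verifies that the example contradicts the published statement.

## 2. A POTENTIAL BIAS WHEN EXTRA TESTS ARE IGNORED

Suppose a clinic screens each patient once, in week 0 or week 1 according to the toss of a coin. It orders a definitive test in week 2 if and only if the screen is positive. One third of the patients would screen positive only in week 0, one third only in week 1, and one third in both weeks. We wish to know the mean result of the definitive test under a regime that gives it to everyone and omits the screen.

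Every patient has a positive probability of receiving the definitive test, which is all that Theorem A.1 of [1] asks. Yet the clinic's records cannot answer the question. Patients who are positive in both weeks are twice as likely to be tested as the others, and the records do not show who they are.

The difficulty comes from a test that the regime does not need. A negative screen leaves the patient with no chance of receiving the test that the regime does need. The appropriate positivity condition must exclude such dead ends.

## 3. A FORMALIZATION

### 3.1. The data

At each time $k=0,\ldots,K$, covariates $L(k)=(Z(k),I(k))$ are followed by a treatment $A(k)$, taking finitely many values, and then by a test decision $T(k)\in\{0,1\}$. Final covariates $L(K+1)$ close the study. The component $Z(k)$ is always recorded, whereas $I(k)$ is recorded only if $T(k-1)=1$. Put
$$L^*(k)=(Z(k),\,T(k-1)I(k)),\qquad T(-1)=1.$$
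Overbars denote histories, and the observed data are $O=(\bar A,\bar T,\bar L^*)$.

### 3.2. Regimes and counterfactuals

Let $\bar L_{\bar a}$ be the covariate history under treatments $\bar a$, with $L_{\bar a}(k)$ depending only on $\bar a(k-1)$. Let $X$ be the collection of all the $\bar L_{\bar a}$. It has the same law in the study and under the target regime $G$. We use the following assumptions of [1].

*Consistency (C) and no direct effect (NDE)*: A subject who receives treatments $\bar a$ has covariates $\bar L_{\bar a}$, whatever tests are performed. In particular, $\bar L=\bar L_{\bar A}$.

*Sequential randomization (SR)*: Both in the study and under $G$, the law of each decision, given $X$ and the earlier decisions, depends only on the recorded past.

In the study, let $\pi_k$ be the conditional probability of the treatment received at $k$, and $\rho_k$ the conditional probability that $T(k)=1$. Averaging over $X$ shows that these are also the conditional probabilities given the recorded past. They are therefore determined by the law of $O$.

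The regime $G$ is known and may be random. Write $g(\bar a,\bar s\mid X)$ for the probability that it assigns treatments $\bar a$ and tests $\bar s$. By SR, this involves $X$ only through $\bar Z_{\bar a}$ and the results $I_{\bar a}(k+1)$ with $s(k)=1$. Call $(\bar a,\bar s)$ *possible* if $g(\bar a,\bar s\mid X)>0$. The expected value under $G$ of a known utility $c$ is
$$E_G[c]=E\Big[\sum_{\bar a,\bar s}g(\bar a,\bar s\mid X)\,c(\bar a,\bar s,\bar L_{\bar a})\Big].\tag{1}$$
We use $E_G$ in the same way for any function of $(\bar a,\bar s,X)$. The symbols $E$ and $\operatorname{pr}$ without a subscript refer to the study.

### 3.3. The weighted utility and positivity

Let $\mathcal K(\bar a,\bar s,\bar l)$ be the set of times $k$ at which a test is needed, either because $s(k)=1$ or because the utility depends on $i(k+1)$. The meaning of 'needed' is that altering the results $i(k+1)$ for $k\notin\mathcal K$ changes neither $c$ nor $\mathcal K$. The weighted utility in equation (A2) of [1], up to null events and zero terms, is
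$$U=\sum_{\bar s}\frac{\mathbf 1\{T(k)=1\text{ for all }k\in\mathcal K\}\;g(\bar A,\bar s\mid X)\;c(\bar A,\bar s,\bar L)}{\prod_{k=0}^K\pi_k\;\prod_{k\in\mathcal K}\rho_k},\tag{2}$$
where $\mathcal K=\mathcal K(\bar A,\bar s,\bar L)$ in each term. Throughout, $0/0=0$.

Given $X$, associate with $(\bar a,\bar s)$ the *checklist*
$$A(k)=a(k)\ \text{ for every }k,\qquad T(k)=1\ \text{ for every }k\in\mathcal K(\bar a,\bar s,\bar L_{\bar a}),\tag{3}$$
with its items in temporal order. The first assumption below is condition (A1) of [1]. The second is its replacement. All probabilities in them are conditional on $X$.

*Assumption A1*: For almost every $X$ and every possible pair, the study has positive probability of satisfying the whole checklist.

*Sequential positivity (SP)*: For almost every $X$ and every possible pair, each item has positive probability after every positive-probability history of earlier decisions that satisfies the earlier items.

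Thus A1 asks for one route through the checklist, while SP asks that there be no dead end. Neither requires that a test can ever be withheld.

## 4. IDENTIFICATION UNDER THE NDE ASSUMPTION

### 4.1. The weight of a checklist

**Lemma 4.1**

Let $D_1,\ldots,D_m$ be random variables with finite ranges. Fix a set $R\subseteq\{1,\ldots,m\}$ and values $d_j$, $j\in R$. Put
$$p_j=\operatorname{pr}(D_j=d_j\mid D_1,\ldots,D_{j-1}),\qquad W=\prod_{j\in R}\frac{\mathbf 1\{D_j=d_j\}}{p_j}.$$
Then $E[W]\le1$. Equality holds if and only if, for each $j\in R$, we have $p_j>0$ almost surely on the event that $D_i=d_i$ for all earlier $i\in R$.

*Proof*

Let $V_j$ be the product of the factors preceding the $j$th. It is a function of $D_1,\ldots,D_{j-1}$, so
$$E\big[V_j\,\mathbf 1\{D_j=d_j\}/p_j\big]=E[V_j]-E[V_j\,\mathbf 1\{p_j=0\}].$$
Summing over $j\in R$ and telescoping gives
$$E[W]=1-\sum_{j\in R}E[V_j\,\mathbf 1\{p_j=0\}].\tag{4}$$
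Each subtracted term is nonnegative, and $V_j>0$ exactly when the earlier items are satisfied. $\square$

### 4.2. The general theorem

Once $X$ is fixed, the checklist (3) is nonrandom. Apply the lemma, conditionally on $X$, to the decisions $A(0),T(0),\ldots,A(K),T(K)$. Denote the resulting weight by $W_{\bar a,\bar s}$, and put
$$\theta(\bar a,\bar s,X)=E[W_{\bar a,\bar s}\mid X].$$
The lemma says that $0\le\theta\le1$, and that SP holds exactly when $\theta=1$ almost surely under $G$. Assumption A1 says only that $\theta>0$ almost surely under $G$. In particular, SP implies A1.

**Theorem 4.1**

Suppose C, NDE and SR hold and $E_G|c|<\infty$. Then $U$ is determined by $O$ and its law, and
$$E[U]=E_G[c\,\theta].\tag{5}$$
Furthermore:

(a) Under SP, $E_G[c]$ is identified and equals $E[U]$.

(b) Conversely, if $c>0$ and $E[U]=E_G[c]$, then SP holds.

(c) Under A1, treatment positivity holds: almost surely, $\sum_{\bar s}g(\bar a,\bar s\mid X)>0$ implies $\operatorname{pr}(\bar A=\bar a\mid X)>0$.

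*Proof*

The weight $W_{\bar a,\bar s}$ vanishes unless its checklist is satisfied. In that case $\bar A=\bar a$, $\bar L=\bar L_{\bar a}$ and, by SR, the $p_j$ are the factors in the denominator of (2). Hence
$$U=\sum_{\bar a,\bar s}g(\bar a,\bar s\mid X)\,c(\bar a,\bar s,\bar L_{\bar a})\,W_{\bar a,\bar s}.\tag{6}$$
The coefficients of the weights are functions of $X$. Conditioning on $X$ therefore replaces each $W_{\bar a,\bar s}$ by $\theta$, and (1) gives (5). The same calculation with $|c|$ shows that $U$ is integrable.

Next, consider two covariate histories that yield the same $O$. If the indicator in a term of (2) equals one for either history, the two differ only in results that are not needed. They then give the same $\mathcal K$, $c$ and $g$. Otherwise the term is zero for both. Thus $U$ depends only on $O$ and on the identified probabilities $\pi_k,\rho_k$.

Parts (a) and (b) follow from $E_G[c]-E[U]=E_G[c(1-\theta)]$. Part (c) holds because satisfying the checklist entails $\bar A=\bar a$. $\square$

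Part (a) is Theorem A.1(a) of [1] with SP in place of A1. Part (c) is Theorem A.1(b) as published. No positivity assumption was used for (5), so that identity decides every instance of the published formula, including those in which a bias happens to cancel.

### 4.3. Special cases

*Cases in which A1 suffices.* Suppose every decision outside the checklist is determined by $X$ and the earlier decisions. At each stage, at most one positive-probability history then satisfies the earlier items, so A1 implies SP. This covers special case 1 of [1], in which study testing is deterministic, and special case 3, in which every test is needed.

*The remaining cases.* The formulas in Corollaries A.1 and A.2 of [1], which underlie special cases 2 and 4, rewrite (2) for particular regimes. They hold under SP.

*Nonignorable extra tests.* Suppose all the sets $\mathcal K$ lie in a fixed set of scheduled weeks. The proof never uses SR for study tests in other weeks. The theorem therefore remains true when those tests depend arbitrarily on $X$, provided the other decisions satisfy SR.

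*Remark*

Replace $c$ by 1 in (2), leaving $\mathcal K$ unchanged. The resulting total weight has mean $E_G[\theta]$, which equals one if and only if SP holds. The familiar check that weights average to one [7] thus corresponds exactly to SP when the true probabilities are used.

## 5. EXTRAPOLATION WHEN VISITS ARE NONIGNORABLE

We turn to the setting of Section 7 of [1]. Now $T(k)$ indicates a visit at $k+1$, and the covariates $H(k)$ are recorded only at visits. The utility $Y$ is always observed.

As in [1], $X$ is enlarged to contain, for each $\bar a$, the covariates $\bar H_{\bar a}$, the utility $Y_{\bar a}$ and the visits $\bar T_{\bar a}$ that would occur in the study. Here $T_{\bar a}(k)$ depends only on $\bar a(k)$. No ignorability assumption is made about these visits.

Assumptions C and NDE say that treatments $\bar a$ produce $(\bar H_{\bar a},Y_{\bar a})$ in either population, and that $\bar T=\bar T_{\bar A}$ in the study. With $T_{\bar a}(-1)=s(-1)=1$, write
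$$H^*_{\bar a}(k)=T_{\bar a}(k-1)H_{\bar a}(k),\qquad H^*_{\bar a,\bar s}(k)=s(k-1)H_{\bar a}(k).$$
The observed data are $\bar A$, $\bar T$, $\bar H^*=\bar H^*_{\bar A}$ and $Y$. The remaining assumptions of [1] are as follows.

*Treatment randomization (TR)*: Given $X$ and $\bar A(k-1)$, the treatment $A(k)$ has a mass function $\pi_k\{\cdot\mid\bar A(k-1),\bar T(k-1),\bar H^*(k)\}$. If $T(k-1)=0$, it puts mass one on $A(k-1)$.

*Visit process (VP)*: For known visit probabilities $\gamma_k$ and treatment rules $d_k$,
$$g(\bar a,\bar s\mid X)=\prod_{k=0}^K\gamma_k\{s(k)\mid\bar a(k),\bar s(k-1),\bar T_{\bar a}(k),\bar H^*_{\bar a}(k)\}\;\mathbf 1\big[a(k)=d_k\{\bar a(k-1),\bar s(k-1),\bar H^*_{\bar a,\bar s}(k)\}\big].$$
The rule $d_k$ returns $a(k-1)$ when $s(k-1)=0$. There are no new visits, in the sense that $\gamma_k\{1\mid\cdot\}=0$ when $T_{\bar a}(k)=0$.

*Restricted positivity (RP)*: For almost every $X$ and every possible pair,
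$$\pi_k\{a(k)\mid\bar a(k-1),\bar T_{\bar a}(k-1),\bar H^*_{\bar a}(k)\}>0\quad\text{whenever }T_{\bar a}(k-1)=1.\tag{7}$$

**Theorem 5.1** (Theorem 7.1 of [1])

Suppose C, NDE, TR, VP and RP hold and $E_G|Y|<\infty$. Then $E_G[Y]$ is identified and equals $E[U^\dagger Y]$, where
$$U^\dagger=\frac{\sum_{\bar s}g(\bar A,\bar s\mid X)}{\prod_{k=0}^K\pi_k\{A(k)\mid\bar A(k-1),\bar T(k-1),\bar H^*(k)\}}.$$

*Proof*

Use the checklist $A(k)=a(k)$, $k=0,\ldots,K$. Then $U^\dagger Y$ is the sum (6) with $Y_{\bar a}$ in place of $c$.

For a possible pair, $\bar s\le\bar T_{\bar a}$ by VP. Given $X$ and the earlier items, item $k$ has the probability displayed in (7). If $T_{\bar a}(k-1)=1$, this is positive by RP. Otherwise $s(k-1)=0$, so $a(k)=a(k-1)$ and the probability is one. Lemma 4.1 gives $\theta=1$, and conditioning (6) on $X$ gives $E[U^\dagger Y]=E_G[Y]$.

Only terms with $\bar s\le\bar T$ contribute to $U^\dagger$. In those terms $H^*_{\bar A,\bar s}(k)=s(k-1)H^*(k)$, so every argument of $g$ is observed. By TR, the denominator is identified as well. $\square$

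## 6. STRENGTHS AND LIMITATIONS OF THE ARGUMENT

The published proof of Theorem A.1 transforms the target mean through six equalities. It inserts a sum over complete testing histories, divides by the probability of each complete history, and then cancels the factors belonging to unneeded tests. In our proof those factors never appear. The weighted utility is a linear combination of checklist weights, each of which has conditional mean one under SP. We also need neither the structural equations of [2] nor the simulated trajectories of [6].

The published proof of Theorem 7.1 is already brief, and the gain there is smaller. That proof invokes a Radon–Nikodym derivative and asserts absolute continuity and observability. Ours verifies what is needed directly and makes the result a second instance of (6).

The ingredients are classical. The mean-one property of inverse probability weights goes back to Horvitz and Thompson [8]. Its sequential form underlies inverse probability of censoring weighting [9]; see [10] for a recent martingale treatment. The one-stage analogue of the bias formula (5) is Proposition 1 of Sachdeva *et al.* [11].

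The idea of forcing the needed tests while leaving the others alone is the 'hybrid' regime that Section 6.3.2 of [1] describes informally. Assumption SP amounts to absolute continuity of that regime with respect to the study, which [1] asserts to be a consequence of A1. Positivity conditions of a sequential kind also appear in [6], and we claim no priority for the condition itself. Our contribution is the reduction of both theorems to (4) and (6), the exact range of validity of (2), and the counterexample.

Finally, SP is necessary for formula (2) with a positive utility, but it is not necessary for identification by other means. Suppose $K=1$, there is one treatment option, $T(0)$ is a fair coin and $T(1)=1-T(0)$. Let the target be $\bar s=(0,1)$, with a utility that depends only on $I(2)$. A random half of the subjects follow the target exactly, so its expected utility is identified. Nevertheless $\theta=1/2$, and (2) recovers only half of it.

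## APPENDIX A

Here we formalize the example of Section 2.

**Proposition A.1**

There are two laws that satisfy C, NDE, SR and A1, with the same study regime, target regime and bounded utility, for which the law of $O$ is the same and $E_G[c]$ differs. Hence both the identification claim and the formula in Theorem A.1(a) of [1] fail under its published hypotheses.

*Proof*

Take $K=2$, one treatment option, and constant $\bar Z$ and $I(0)$. Let $(I(1),I(2))$ be uniform on $\{(1,0),(0,1),(1,1)\}$. Define the two laws by
$$P_1:\ I(3)=I(1)I(2),\qquad P_2:\ I(3)=1-I(1)I(2).$$
In the study, $T(0)$ is a fair coin independent of $X$, and
$$T(1)=1-T(0),\qquad T(2)=T(0)I(1)+T(1)I(2).$$
The target assigns $\bar s=(0,0,1)$ and the utility is $c=i(3)$, so $\mathcal K=\{2\}$.

Assumptions C and NDE hold by construction. Each decision uses only the coin or the recorded past, so SR holds. At least one of $I(1),I(2)$ equals one, so $\operatorname{pr}(T(2)=1\mid X)\ge1/2$ and A1 holds.

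Under either law, and for either value of $T(0)$, the screen is negative with probability $1/3$, and nothing further is recorded. Given a positive screen, the unobserved one of $I(1),I(2)$ is Bernoulli$(1/2)$. The recorded $I(3)$ is therefore Bernoulli$(1/2)$ under both laws. Thus $O$ has the same distribution under $P_1$ and $P_2$, whereas $E_G[c]$ is $1/3$ under $P_1$ and $2/3$ under $P_2$.

Finally, $\rho_2=1$ whenever $T(2)=1$. Hence $U=T(2)I(3)$, whose mean is $1/3$ under both laws. $\square$

*Remark A.1*

The error in [1] lies in the third equality of the proof of Theorem A.1, where a sum over testing histories is set equal to one. That sum is $\theta$, and A1 makes it positive but not necessarily one. In the example, $\theta=1/2$ unless $I(1)=I(2)=1$. With the constant utility $c=1$, the same example gives $E[U]=2/3$, so the formulas in Corollaries A.1 and A.2 of [1] need the correction too.
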